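# Estimating the Long-Term Effects of Novel Treatments at Any Horizon: A Sharp Threshold and Efficient Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamically adjusted surrogate index of Battocchi et al. (2021) combines a short experiment with historical data to estimate the effect of a new treatment over $M$ periods. Its root-$n$ guarantee is for fixed $M$. We determine when the guarantee can be made uniform in $M$. The answer depends on $\gamma=\rho(1+h/\sqrt\lambda)$, where $\rho$ is the contraction coefficient of the surrogate process, $h$ measures how close historical treatments come to the baseline, and $\lambda$ is their residual variance. If $\gamma<1$, the error is of order $n^{-1/2}$ uniformly over all horizons. If $\gamma\ge1$, no estimator achieves this, and for $\gamma>1$ the minimax sample size is $\gamma^{2M+o(M)}$. For $\gamma<1$, and for every fixed horizon, our estimator is asymptotically normal and semiparametrically efficient. It needs an entropy bound on the surrogate indices, but no smoothness or estimation rate for the treatment policies, the transitions or the surrogate score. We also give a process with $\gamma=1/2$ on which the original estimator has variance exponential in $M$.

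## 1. Introduction

A firm that launches a new incentive program sees a few months of its consequences and must then commit to it for years. The surrogate index (Athey et al., 2019) bridges this gap by learning from historical data how short-term signals predict long-term outcomes. Battocchi et al. (2021) observed that the historical outcomes also contain the effects of later, adaptively chosen treatments. They removed these effects with a linear structural nested mean model (SNMM). Their main result, Theorem 6.10, gives root-$n$ asymptotic normality at a fixed horizon $M$, under rate conditions on order $M^2$ nuisance functions.

The method is most needed when $M$ is large. But the adjustment proceeds backward in time, and each period can magnify the errors of the next. Our main contribution is to locate the point at which this magnification becomes unavoidable. Below that point, we give an estimator whose error does not grow with $M$. Above it, we determine the exponential rate at which the required sample size grows.

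A second contribution is an improvement at every fixed horizon. Our estimator attains the efficiency bound, which is never above the original variance and can be exponentially below it. When the indices lie in a class of moderate entropy, no rate condition on propensities or on the surrogate score is needed.

The closest result on horizons is Theorem 3 of Lewis and Syrgkanis (2020), which concerns one form of $g$-estimation (Robins, 1994). It gives an upper bound that is polynomial in $M$ if a sum of treatment autocovariances is small, and exponential otherwise. In off-policy evaluation, Kallus and Uehara (2020) avoid exponential growth by assuming bounded ratios of state densities. With mixing in place of that assumption, the nonparametric rate can be slower than root-$n$ (Mehrabi and Wager, 2024). We need no such ratio after the first period. Van der Laan et al. (2025) obtain efficiency in semiparametric discounted models, assuming product rates and a bounded inverse Bellman operator. The corresponding stability is something we prove. Chen and Ritzwoller (2023) study efficiency for static surrogates, and Chernozhukov et al. (2022) debias nested functionals at a fixed horizon.

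We use several known ideas. Balancing one period at a time comes from Viviano and Bradic (2021). Balancing a class of regression errors follows Hirshberg and Wager (2021), and editing pilot weights under balance constraints follows Gu (2026). The fixed-horizon efficiency calculation is of the type in Ai and Chen (2012). Our lower bound uses error amplification, as in Wang et al. (2021). The new ingredients are a sharp contraction inequality for signed weights and a proof that it survives in the sample when the policy is unknown.

## 2. Problem and Methodology

In period $t$ a customer in state $S_{t-1}$ receives an investment $T_t$, moves to state $S_t$ and yields revenue $Y_t$. We want the effect of a new first-period investment on $\sum_{t\le M}Y_t$ when all later investments are zero. Our procedure has two steps.

1. On a small part of the data, estimate for each period an *index*, the expected remaining revenue under zero future treatment.
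2. On the rest, pass signed weights forward in time, beginning in the experiment. Each period's weights reproduce the weighted state distribution left by the previous period and cancel the effect of the current historical treatment.

Many weights meet these requirements. The choice among them decides whether errors accumulate.

### 2.1. One period of error propagation

The following calculation motivates the threshold and is not used in the proofs. Perturb the next period's index by a function of oscillation one. Averaging over the transition reduces the oscillation to at most $\rho$. Suppose the result has the form $\nu(S_{t-1})+\vartheta^\top\Phi_t$, where $\Phi_t$ is the vector of treatment features. Its standard deviation is at most $\rho/2$, so $|\vartheta|\le\rho/(2\sqrt\lambda)$. Evaluating it at treatments with $|\Phi_t|\le h$ shows that $\nu$ has oscillation at most $\rho+2h|\vartheta|\le\gamma$.

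## 3. Formal Setting

We observe $n_e$ i.i.d. experimental units $(S_0,T_1,S_1)$ and, independently, $n_o$ i.i.d. observational units $(S_1,Y_1,T_2,S_2,Y_2,\dots,T_M,S_M,Y_M)$, with $M\ge2$. States and treatments lie in standard Borel spaces. The feature maps $\phi_e,\phi_t$ are known, have fixed dimension and vanish at the baseline treatment. We arrange the data in stages, with $Y_0=0$ and $U_{M+1}=S_M$.

| Stage | Sample | State $U_t$ | Design $X_t$ | Features $\Phi_t$ |
|---|---|---|---|---|
| $0$ | experimental | $S_0$ | $(S_0,T_1)$ | $\phi_e(T_1,S_0)$ |
| $1$ | observational | $S_1$ | $S_1$ | none |
| $t\ge2$ | observational | $S_{t-1}$ | $(S_{t-1},T_t)$ | $\phi_t(T_t,S_{t-1})$ |

**Notation.** Let $E_t$ and $\hat E_t$ be the population and sample means at stage $t$, with norms $\|\cdot\|_r$ and $\|\cdot\|_{n,r}$. Write $[f]_r=\inf_{a\in\mathbb R}\|f-a\|_r$. Let $H_t$ be a unit's observed history up to and including $X_t$. Put
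$$\tilde\Phi_t=\Phi_t-E_t[\Phi_t\mid U_t],\quad \Lambda_t=E_t[\tilde\Phi_t\tilde\Phi_t^\top],\quad \Psi_t=(1,\Phi_t),\quad\tilde\Psi_t=(1,\tilde\Phi_t).$$
Let $n=n_e+n_o$, $a_0=n/n_e$ and $a_t=n/n_o$ for $t\ge1$. Function classes are pointwise measurable, and minimizers are chosen measurably. Unless stated otherwise, constants $C$ do not depend on $n$, $M$ or the law, and asymptotic statements hold along every sequence of laws and horizons satisfying the assumptions.

**Assumption 3.1 (Markovian Linear SNMM).** For $t\ge2$, the law of $(Y_t,S_t)$ given $H_t$ depends only on $X_t$. There are functions $g_t$, with $g_{M+1}=0$, and vectors $\beta_t$ such that for $0\le t\le M$,
$$\delta_t:=Y_t+g_{t+1}(U_{t+1})-g_t(U_t)-\beta_t^\top\Psi_t\quad\text{satisfies}\quad E_t[\delta_t\mid H_t]=0.$$

Write $\theta_t$ for $\beta_t$ without its intercept. The causal graph, linear blip and invariance assumptions of Battocchi et al. imply Assumption 3.1. Up to constants, $g_1$ is their adjusted surrogate index, and $g_t$ for $t\ge2$ is the mean of $\sum_{j\ge t}Y_j$ given $S_{t-1}$ under zero treatment from period $t$ on. The vector $\theta_0$ is their effect parameter for the novel treatment. Our target is $\tau=c^\top\theta_0$ for a fixed $c\neq0$.

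**Assumption 3.2 (Bounds and Average Overlap).** For some $B\ge1$, the quantities $|Y_t|,|\Phi_t|,|g_t|,|\beta_t|,a_t$ and the density ratio $dP_e/dP_o$ of $S_1$ are at most $B$. Moreover, $\Lambda_t\succeq\lambda I$ for $t\ne1$, with $\lambda>0$.

**Assumption 3.3 (Forgetting and Distance to Baseline).** There are $\rho,\pi\in(0,1]$ and $h\ge0$ such that for $t\ge2$:

1. The laws of $S_t$ given any two values of $X_t$, in a set of probability one, are within total variation distance $\rho$.
2. Given everything observed before $T_t$, the event $|\Phi_t|\le h$ has probability at least $\pi$.

Assumption 3.3 excludes no process, because $\rho=\pi=1$ and $h=B$ are always allowed. Its role is to define
$$\gamma:=\rho\,\big(1+h/\sqrt\lambda\big).$$
Suppose $\rho<1$ and the policy gives each neighborhood of $\Phi_t=0$ a probability bounded away from zero. Then a small $h$ gives $\gamma<1$. This includes continuous treatments that never equal the baseline.

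The next condition is used only for efficiency.

**Assumption 3.4 (Nondegenerate Noise).** For all $t$, $\sigma_t^2(X_t):=E_t[\delta_t^2\mid X_t]\ge1/B$.

## 4. Surrogates with Dynamic Adjustment: Identification and Efficiency

### 4.1. Identification by flows

Let $\mathcal H$ be the Hilbert space of sequences $w=(w_t(H_t))_{0\le t\le M}$ with $\|w\|^2=\sum_t\|w_t\|_2^2$. Set $w_{-1}=0$, $c_0=(0,c)$ and $c_t=0$ for $t\ge1$.

**Definition 4.1 (Flows and Defects).** For $w\in\mathcal H$, define functions $e_t(U_t)$ and vectors $m_t$ by
$$E_t[e_tf]=E_{t-1}[w_{t-1}f(U_t)]-E_t[w_tf(U_t)]\ \text{ for all bounded }f,\qquad m_t=c_t-E_t[w_t\Psi_t].$$
Put $\Delta_t^2=\|e_t\|_2^2+|m_t|^2$ and $\Delta(w)^2=\sum_t\Delta_t^2$. We call $w$ a *flow* if $\Delta(w)=0$.

By Assumption 3.2, $\Delta$ is $C$-Lipschitz on $\mathcal H$. Define
$$\sigma^2(w)=\sum_ta_tE_t[w_t^2\sigma_t^2],\qquad\sigma_{*,M}^2=\inf\{\sigma^2(w):w\text{ is a flow}\}.$$

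**Theorem 4.2 (Identification and Efficiency Bound).** Let Assumptions 3.1 and 3.2 hold.

(a) Every flow satisfies $\tau=\sum_tE_t[w_tY_t]$.

(b) Under Assumption 3.4, the infimum is attained at a unique flow $w^*$, and $\sigma^2_{*,M}$ is the semiparametric efficiency bound for $\tau$ in the model of Assumption 3.1.

(c) The asymptotic variance for $\tau$ in Theorem 6.10 of Battocchi et al. is $\sigma^2(w^{\rm DML})$, where $w^{\rm DML}$ is the flow
$$w_0=c^\top\Lambda_0^{-1}\tilde\Phi_0,\qquad w_1=\tfrac{dP_e}{dP_o}E_0[w_0\mid S_1],\qquad w_t=w_{t-1}-\tilde\Phi_t^\top\Lambda_t^{-1}E_t[w_{t-1}\Phi_t].$$

Battocchi et al. impose further restrictions, such as a linear blip for each separate $Y_j$. Neither estimator uses them, and efficiency in this paper always refers to Assumption 3.1.

### 4.2. Stable flows

The flow $w^{\rm DML}$ keeps all weight in place and then corrects the treatment imbalance, which may be large. Moving the weight to units with $|\Phi_t|\le h$ makes the correction small, but can inflate the variance by $1/\pi$ per period. We move only the weights of moderate size, and we measure progress in two norms at once.

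Fix $\bar\gamma>\gamma'>\max(\gamma,\sqrt\rho)$, with $\bar\gamma<1$ if $\gamma<1$, and put $\Gamma_t=\max(1,\bar\gamma)^t$. Choose in turn a large even integer $q$ with conjugate $p=q/(q-1)$, a large $R\ge1$ and a small $\omega\in(0,1]$, so that
$$\rho^{1/p}\pi^{-1/q}\Big(1+\frac h{\sqrt\lambda}\Big)+\frac{BR^{1-p}}{\sqrt\lambda}\le\gamma',\qquad \sqrt\rho+\omega\Big(\frac R\pi+\frac{h+B}{\sqrt\lambda}\Big)\le\gamma'.\tag{1}$$
Let $N(v)=\max\{\|v\|_p,\omega\|v\|_2\}$, with empirical version $N_n$. Note that $\omega\|v\|_2\le N(v)\le\|v\|_2$.

**Lemma 4.3 (One-Step Contraction).** Let $(v,U,\Phi)$ be random variables with $Ev=0$, $Ev^2<\infty$ and $|\Phi|\le B$. Suppose that the conditional laws of $U$ given $v$ are within total variation distance $\rho$ of one another, and that $\pi(U):=\Pr(|\Phi|\le h\mid U)\ge\pi$. Put $u=E[v\mid U]$ and
$$v^\circ=u\,1\{|u|\le RN(v)\}\frac{1\{|\Phi|\le h\}}{\pi(U)}+u\,1\{|u|>RN(v)\}.$$

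(a) For $r\in(1,2]$, $E|u|^r\le\rho E|v|^r$.

(b) We have $E[v^\circ\mid U]=u$ and $\|v^\circ\|_\infty\le\max\{\|v\|_\infty,RN(v)/\pi\}$. With $m=|E[v^\circ\Phi]|/\sqrt\lambda$,
$$\max\{\|v^\circ\|_p+m,\ \omega(\|v^\circ\|_2+m)\}\le\gamma'N(v).$$

Part (a) is a known property of the Dobrushin coefficient (Del Moral et al., 2003). Mehrabi and Wager (2024) also use mixing to control moments of order just above one. In part (b), $m$ bounds the cost of the final correction, so the linear blip keeps the second moment under control as well.

**Theorem 4.4 (Stability).** Under Assumptions 3.1–3.3, every $w\in\mathcal H$ is within distance $C\Gamma_M\Delta(w)$ of a flow. If $\gamma<1$, this also holds for infinite sequences. In particular, $\sigma_{*,M}\le C\Gamma_M$, which is bounded in $M$ when $\gamma<1$.

## 5. Surrogates with Dynamic Adjustment: Estimation and Inference

### 5.1. Sequential balancing

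The weight $v^\circ$ depends on the unknown policy and transitions. We never estimate it. It serves only to show that a convex program has a good feasible point. Let $\ell=\lceil\log^2n\rceil$, $L=\min(M,\ell)$ and $\kappa_t=(1+Bt)\ell^2\Gamma_t$.

> **Algorithm 1 (Stable Balancing for Dynamically Adjusted Surrogates).**
>
> **Input:** A tolerance $\eta>0$ and the following first stage, computed on an independent auxiliary sample:
> - estimates $\hat g_t,\hat\beta_t$ bounded by $B$, with $\hat g_{M+1}=0$ and residuals $\hat\delta_t$;
> - pilot weights $\hat w_t(H_t)$ bounded by $\ell$ and zero for $t>\ell/2$, where $\hat w=0$ is allowed;
> - uniformly bounded classes $\mathcal F_t\ni0$ of functions of $U_t$.
>
> Set $W_{-1}=0$. For $t=0,\dots,L$, choose unit-level weights $W_t$ to minimize $N_n(W_t-\hat w_t)$ subject to
> $$\hat E_t[W_t\Psi_t]=c_t,\qquad\|W_t-\hat w_t\|_\infty\le\kappa_t,$$
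> $$\sup_{f\in\mathcal F_t}\big|\hat E_t[W_tf(U_t)]-\hat E_{t-1}[W_{t-1}f(U_t)]\big|\le\Gamma_t\eta.$$
> If a program is infeasible, use the pilot weights from that stage on.
>
> **Return:**
> $$\hat\tau=\sum_{t\le L}\hat E_t\big[W_t\{Y_t+\hat g_{t+1}(U_{t+1})-\hat g_t(U_t)\}\big],\qquad\hat\sigma^2=\sum_{t\le L}a_t\hat E_t[W_t^2\hat\delta_t^2].$$

Put $\nu_t=\hat g_t-g_t$. We measure the first stage by
$$\varepsilon_g=\max_{t\le L}\big([\nu_t]_2+[\nu_{t+1}]_2+\|\hat\delta_t-\delta_t\|_2\big),\qquad\varepsilon_{\mathcal F}^2=\sum_{t\le L}\inf_{f\in\mathcal F_t}[\nu_t-f]_2^2.$$
Let $\mathcal R$ be the largest of the Rademacher complexities $E\sup_{f\in\mathcal F_t}|\hat E_t[\varsigma f(U_t)]|$, $t\le L$, given the auxiliary sample. Here the $\varsigma$ are independent signs, and $\mathcal F_1$ is evaluated on both samples.

**Theorem 5.1 (General First Stages).** Let Assumptions 3.1–3.3 hold, with $M\le\ell$ if $\gamma\ge1$. Suppose $\|\hat w\|=O_p(1)$ and $\ell^4\mathcal R=o_p(\eta)$.

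(a) The error satisfies
$$\hat\tau-\tau=O_p\Big(\Gamma_M\big\{n^{-1/2}(1+\ell^5\varepsilon_g)+\ell\eta+\Delta(\hat w)\,\varepsilon_{\mathcal F}\big\}\Big).$$

(b) Suppose that $\gamma<1$ or $M$ is bounded, that $\eta=n^{-1/2}\ell^{-2}$, and that $\ell^5\varepsilon_g=o_p(1)$. Let $w$ be nonrandom flows with $\|\hat w-w\|=o_p(1)$ and $\|\hat w-w\|\,\varepsilon_{\mathcal F}=o_p(n^{-1/2})$. Then
$$\hat\tau-\tau=\sum_{t\le M}\hat E_t[w_t\delta_t]+o_p(n^{-1/2}).\tag{2}$$
Suppose further that $\sigma(w)$ is bounded away from zero, and that $w_0^2$, $\sum_{t\ge1}w_t^2$ and $(\sum_{t\ge1}w_t\delta_t)^2$ are uniformly integrable. Then $\hat\sigma/\sigma(w)\to_p1$ and $\sqrt n(\hat\tau-\tau)/\hat\sigma\to_d\mathcal N(0,1)$.

With $\mathcal F_t=\{0\}$, part (b) allows arbitrary learners under a product-rate condition. Taking $w=w^{\rm DML}$ at fixed $M$ recovers the limit law of Battocchi et al., and taking $w=w^*$ improves it. The hypotheses differ slightly from theirs: we pool errors over periods, ask for a logarithmic rate in $\varepsilon_g$, and bound $dP_e/dP_o$ rather than the surrogate score. With larger classes $\mathcal F_t$ the product condition disappears, as we show next.

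### 5.2. Inference without propensity or surrogate score rates

**Assumption 5.2 (Index Classes).** Each $g_t$ lies in a known class $\mathcal G_t$ bounded by $B$. For some $\alpha\in(0,2)$, its $L_2$ covering numbers at radius $x$ are at most $\exp(Bx^{-\alpha})$ under every probability measure.

Examples include Hölder balls of smoothness above half the dimension, and convex hulls of bounded VC classes.

**Theorem 5.3 (Estimation and Inference at Any Horizon).** Let Assumptions 3.1–3.3 and 5.2 hold. Hold out a fraction $1/\ell$ of each sample. The first stages of Appendix B.2 use only this fraction, the classes $\mathcal G_t$ and the constants in the assumptions. They give the following guarantees.

(a) If $\gamma<1$ or $M$ is bounded, then $\hat\tau-\tau=O_p(n^{-1/2})$, uniformly over laws and horizons.

(b) Suppose in addition that Assumption 3.4 holds and that the data are the first $M=M_n$ periods of a fixed process. Then
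$$\sqrt n(\hat\tau-\tau)/\hat\sigma\to_d\mathcal N(0,1),\qquad\hat\sigma/\sigma_{*,M}\to_p1,\qquad\sup_n\sigma_{*,M_n}<\infty.$$
When $\gamma<1$, the horizon $M_n$ may grow at any speed.

(c) If $\gamma\ge1$, then for every $\bar\gamma>\gamma$ the error can be made $O_p(\bar\gamma^M\ell^6n^{-1/2})$, uniformly over laws and horizons.

**Corollary 5.4 (Treatment Effects).** Let $Q=\phi_e(t_1,S_0)-\phi_e(t_0,S_0)$ be bounded with $E_0Q\ne0$, so that the effect of $t_1$ against $t_0$ is $\theta_0^\top E_0Q$. In the setting of Theorem 5.3(b), estimate $\theta_0$ one coordinate at a time. Then
$$\frac{\sqrt n\,(\hat\theta_0^\top\hat E_0Q-\theta_0^\top E_0Q)}{\{\sigma_{*,M}^2+a_0\operatorname{Var}(\theta_0^\top Q)\}^{1/2}}\to_d\mathcal N(0,1),$$
where $\sigma_{*,M}$ is evaluated at $c=E_0Q$.

## 6. Two Markovian Data Generating Process Examples

In both examples $S_0$ is constant, the other states and the outcomes are $\pm1$, the features are the scalar treatments, and $c=1$. The $\zeta_t$ are independent fair signs. In the experiment, $T_1=\sqrt\lambda\,\zeta_1$ and $E[S_1\mid T_1]=\rho\zeta_1/2$. The observational $S_1$ is a fair sign. Given all earlier variables, $Y_t$ has mean $y_tS_t$ for constants $y_t$.

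**The threshold is sharp.** For $t\ge2$, let
$$T_t=-(h+\sqrt\lambda)S_{t-1}+\sqrt\lambda\,\zeta_t,\qquad E[S_t\mid H_t]=\gamma S_{t-1}+\frac\rho{\sqrt\lambda}T_t=\rho\zeta_t.\tag{3}$$
This is a linear system with untreated growth factor $\gamma$, which the historical policy stabilizes. It becomes a causal model with linear blips if, off the observed support, states and outcomes are set equal to their linear means.

**Theorem 6.1 (Lower Bound).** Fix $\rho,h,\lambda$ with $\gamma\ge1$. Let $\pi\le1/2$ and let $B$ be large enough in terms of $\rho,h,\lambda$. Put $V_M=\sum_{j<M}\gamma^{2j}$, summing from $j=0$. For all $n$ and $M$ there are two laws of the form (3), satisfying Assumptions 3.1–3.4 with linear indices, such that any estimator satisfies, under one of them,
$$\Pr\Big(|\hat\tau-\tau|\ge\frac{\rho}{16\sqrt\lambda}\min\big\{1,\sqrt{V_M/n}\big\}\Big)\ge\frac38.$$
The two laws have the same policies and state transitions.

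Consider any model as in Theorem 5.3 that contains the processes (3). Theorems 5.3 and 6.1 show that **root-$n$ estimation uniformly in the horizon is possible if and only if $\gamma<1$**. For $\gamma>1$, the sample size needed for a fixed small accuracy is $\gamma^{2M+o(M)}$. At $\gamma=1$ it is at least of order $M$ and at most $e^{o(M)}$, and we do not determine its order there.

**The original estimator can be unstable below the threshold.** Take $\rho=1/2$, $\lambda=1$, $y_1=1/4$ and $y_t=0$ for $t\ge2$. In each period $t\ge2$, with probability $1/25$ let $T_t=0$ and let $S_t$ be a fair sign. Otherwise let $T_t=-5S_{t-1}+\zeta_t$ and $E[S_t\mid H_t]=\zeta_t/2$.

**Theorem 6.2 (Exponential Efficiency Gain).** This process has $\gamma=1/2$, so $\sup_M\sigma^2_{*,M}<\infty$. However, $\sigma^2(w^{\rm DML})\ge\frac34(36/25)^{M-2}$.

## A. Proofs of Theorems in Section 4

### A.1. Proof of Theorem 4.2

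**Identification.** Sum the identities $E_t[w_t\delta_t]=0$. The terms in $g_t$ telescope, and the terms in $\beta_t$ sum to $c^\top\theta_0$.

**Efficiency.** For bounded functions $f_t$, with $f_{M+1}=0$, and vectors $b_t$, put
$$D_t=f_t(U_t)+b_t^\top\Psi_t-E_t[f_{t+1}(U_{t+1})\mid X_t],\qquad I(f,b)=\sum_ta_t^{-1}E_t[D_t^2/\sigma_t^2].$$
A sequence $w$ is a flow exactly when $\sum_tE_t[w_tD_t]=c_0^\top b_0$ for all $(f,b)$. The left side is the inner product of $w$ with $(D_t/(a_t\sigma_t^2))_t$ for the equivalent Hilbert norm $\sigma(\cdot)$. The sequence in (c) is a flow, by direct substitution. So there is a unique flow of least norm, and it lies in the closure of these vectors. Hence
$$\sigma^2_{*,M}=\sup_{f,b}\,(c_0^\top b_0)^2/I(f,b).$$

Consider a submodel whose conditional likelihood ratios and parameters are differentiable in supremum norm, with $(g,\beta)$ having derivative $(f,b)$. Let $s_t$ be the score of the law of $(Y_t,U_{t+1})$ given $X_t$. Differentiating Assumption 3.1 gives $E_t[\delta_ts_t\mid X_t]=D_t$. By Cauchy–Schwarz, the information is at least $nI(f,b)$. So the Cramér–Rao bound of the submodel is at most $\sigma_{*,M}^2/n$.

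Conversely, given $(f,b)$, put $\delta_t^x=\delta_t+x(f_{t+1}-E_t[f_{t+1}\mid X_t])$. Keep the initial laws and the policies fixed. Multiply the law of $(Y_t,U_{t+1})$ given $X_t$ by
$$1+xD_t\delta_t^x/E_t[(\delta_t^x)^2\mid X_t],$$
which is a density for small $|x|$. The residual of $(g+xf,\beta+xb)$ is $\delta_t^x-xD_t$, and it has conditional mean zero under the new law. So this path stays in the model. Its information is $nI(f,b)$, and $\tau$ has derivative $c_0^\top b_0$ along it. The supremum of the Cramér–Rao bounds is therefore $\sigma_{*,M}^2/n$.

**The original estimator.** At the truth, its scores are
$$1\{e\}\tilde\Phi_0\delta_0+1\{o\}q^*(S_1)\sum_{j\ge1}\delta_j\qquad\text{and}\qquad1\{o\}\tilde\Phi_t\sum_{j\ge t}\delta_j\quad(t\ge2),$$
where $q^*=(n_e/n_o)(dP_e/dP_o)E_0[\tilde\Phi_0\mid S_1]$. Its influence function is a linear combination of these. So its linear term is $\sum_t\hat E_t[w_t\delta_t]$, with $w_0=b_0^\top\tilde\Phi_0$, $w_1$ as in (c), and $w_t=w_{t-1}+b_t^\top\tilde\Phi_t$. The derivative of the combined moment in $\theta_t$ is $-E_t[w_t\Phi_t]$. Multiplication by the inverse Jacobian thus imposes $E_0[w_0\Phi_0]=c$ and $E_t[w_t\Phi_t]=0$ for $t\ge2$. These equations give the stated $b_t$. ∎

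### A.2. Proof of Lemma 4.3

For $x\ge0$, the variable $k=\Pr(u>x\mid v)$ takes values in an interval $[k_0,k_0+\rho]$ with $k_0\ge0$. Since $Ev=0$,
$$E(u-x)_+=E[(v-x)k]=E[(v-x)(k-k_0)]-xk_0\le\rho E(v-x)_+.$$
Integrate against $r(r-1)x^{r-2}dx$ and repeat with $-v$. This proves (a).

The first two claims of (b) follow from the definition. For the third, scale so that $N(v)=1$. By (a),
$$\|v^\circ\|_p^p\le\pi^{1-p}E|u|^p\le\pi^{1-p}\rho,\qquad\omega\|v^\circ\|_2\le\sqrt\rho+\omega R/\pi,$$
$$|E[v^\circ\Phi]|\le hE|u|+BE\big[|u|1\{|u|>R\}\big]\le h\rho^{1/p}+BR^{1-p}.$$
Now apply (1). ∎

### A.3. Proof of Theorem 4.4

We build corrections $d_t$ so that $w+d$ is a flow. Set $u_0=0$, $u_1=(dP_e/dP_o)E_0[d_0\mid S_1]$ and $u_2=d_1$. For $t\ge3$, set $u_t=\bar d+v^\circ$. Here $\bar d=E_td_{t-1}$, and Lemma 4.3 is applied to $(v,U_t,\Phi_t)$ with $v=d_{t-1}-\bar d$. In every case $E_t[u_tf(U_t)]=E_{t-1}[d_{t-1}f(U_t)]$.

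Put $d_t=e_t+u_t+\tilde\Phi_t^\top b_t$. This makes the defect function of $w+d$ vanish at stage $t$, so $w_t+d_t$ has mean zero by induction. Choose $b_t$ to satisfy the constraint on $\Phi_t$.

Since $|\bar d|=|E_tw_{t-1}|\le\Delta_{t-1}$, for $t\ge3$ we have $b_t=-\Lambda_t^{-1}E_t[v^\circ\Phi_t]+O(\Delta_{t-1}+\Delta_t)$. Also $\|\tilde\Phi_t^\top\Lambda_t^{-1}x\|_2\le|x|/\sqrt\lambda$ for every vector $x$. Lemma 4.3 therefore gives
$$N(d_t)\le\gamma'N(d_{t-1})+C(\Delta_{t-1}+\Delta_t).$$
For $t\le2$, directly, $N(d_t)\le C\Delta(w)$. Young's convolution inequality yields $\|d\|\le C\Gamma_M\Delta(w)$. Taking $w=0$, for which $\Delta(w)=|c|$, bounds $\sigma_{*,M}$. ∎

## B. Proofs of Theorems in Section 5

### B.1. Proof of Theorem 5.1

Condition on the auxiliary sample. It suffices to treat deterministic first stages satisfying the hypotheses. Let $e_t,\Delta_t$ be the defects of $\hat w$, so that $|e_t|\le C\ell$. Put
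$$d_t=W_t-\hat w_t,\qquad s=\Delta(\hat w)+\ell^4n^{-1/2}=O(1).$$
The bound $\|d_t\|_\infty\le\kappa_t$ holds whether or not the programs are feasible. Let $\mathcal A_t$ be generated by the histories $H_t$ of all units, together with the whole experimental sample if $t\ge1$. Then $W_t$ is $\mathcal A_t$-measurable.

Feasible weights sum to zero, so we may replace each $f\in\mathcal F_t$ by $f-E_tf$. This multiplies $\mathcal R$ by at most a constant, because Khintchine's inequality gives $|E_tf|\le\sqrt{2n}\,\mathcal R$.

**Carrying corrections forward.** We define sample versions of the $u_t$ in A.3. Again $u_0=0$ and $u_2=d_1$.

For $t\ge3$, let $\bar d=\hat E_td_{t-1}$ and $v=d_{t-1}-\bar d$. Given $\mathcal A_{t-1}$, let $\mathsf P$ be the law of $(v,U_t,\Phi_t)$ for a uniformly chosen unit. By Assumptions 3.1 and 3.3, Lemma 4.3 applies to $\mathsf P$, with $N(v)=N_n(v)$. Evaluate the resulting function $v^\circ$ at each unit's $(U_t,\Phi_t)$, and put $u_t=\bar d+v^\circ$. Given $\mathcal A_{t-1}$, the units are independent, $|v^\circ|\le C\kappa_t$, and $\hat E_t[(v^\circ-v)f(U_t)]$ has mean zero for every $f$.

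For $t=1$ the sample changes, and we argue by duality. Let $\bar{\mathcal F}$ be the symmetric convex hull of $\mathcal F_1$, and set
$$\mu=\frac{\eta}{\ell s^2},\qquad J(x)=\max_{|y|\le\kappa_0}(xy-\mu y^2),\qquad Z=\sup_{f\in\bar{\mathcal F}}\{\hat E_0J(f)-B\hat E_1J(f)\}\ge0.$$
The function $J$ is nonnegative and $\kappa_0$-Lipschitz, with $J(0)=0$. Hence $E_0J(f)\le BE_1J(f)$. Symmetrization and contraction give $EZ\le C\ell^2\mathcal R=o(\eta/\ell)$. By the minimax theorem,
$$\begin{aligned}\min_{\|u\|_\infty\le B\kappa_0}\Big\{\sup_{f\in\bar{\mathcal F}}\big(\hat E_0[d_0f]-\hat E_1[uf]\big)+\frac\mu B\|u\|_{n,2}^2\Big\}&=\sup_{f\in\bar{\mathcal F}}\{\hat E_0[d_0f]-B\hat E_1J(f)\}\\&\le\mu\|d_0\|_{n,2}^2+Z.\end{aligned}$$
Let $u_1$ be the minimizer. On the event $Z\le\eta/\ell$,
$$\|u_1\|^2_{n,2}\le B(\|d_0\|_{n,2}^2+s^2),\qquad\sup_{f\in\mathcal F_1}|\hat E_0[d_0f]-\hat E_1[u_1f]|\le\frac\eta\ell\Big(1+\frac{\|d_0\|_{n,2}^2}{s^2}\Big).\tag{4}$$

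**Sampling errors.** Let $\xi_t$ be the sum of
$$(\|e_t\|_{n,2}-\|e_t\|_2)_+,\qquad|(\hat E_t-E_t)[(\hat w_t+e_t)\Psi_t]|,$$
and, for $t\ge3$,
$$|(\hat E_t-E_t)\hat w_{t-1}|,\qquad|(\hat E_t-E_{\mathsf P})[v^\circ\Psi_t]|,\qquad\sum_{r\in\{p,2\}}(\|v^\circ\|_{n,r}-\|v^\circ\|_{L_r(\mathsf P)})_+.$$
Each term has mean at most $C\kappa_tn^{-1/2}$. For the averages this is a variance bound. For the norms, let $A$ be an average of independent variables in $[0,b^r]$, with mean $y$ and $1\le r\le2$. Then $(A^{1/r}-y^{1/r})_+\le y^{1/r-1}|A-y|$ and $\operatorname{Var}A\le Cb^ry/n$, so the mean is at most $Cbn^{-1/2}$.

Let $\chi_t$ be the sum of the suprema over $f\in\mathcal F_t$ of
$$|\hat E_t[(\hat w_t+e_t)f]-\hat E_{t-1}[\hat w_{t-1}f]|,\qquad\kappa_t|\hat E_t[\tilde\Psi_tf]|,\qquad1\{t\ge3\}\,|\hat E_t[(v^\circ-v)f]|.$$
These processes are centered, the last one given $\mathcal A_{t-1}$. Their multipliers are bounded by $C\kappa_t$. Symmetrization and contraction give $E\chi_t\le C\kappa_t\mathcal R$.

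Since $\kappa_t\le C\ell^3\Gamma_t$, the following event has probability arbitrarily close to one when $K$ and then $n$ are large:

- $\sum_{t\le L}\xi_t/\Gamma_t\le K\ell^4n^{-1/2}$, $\ \sum_{t\le L}\chi_t/\Gamma_t\le\eta/2$ and $Z\le\eta/\ell$;
- for all $t\le L$, the matrices $\hat E_t[\Psi_t\tilde\Psi_t^\top]$ and $\hat E_t[\tilde\Psi_t\tilde\Psi_t^\top]$ are within $n^{-1/3}$ of their means.

**Feasibility and stability.** On this event we show by induction that every program is feasible and that
$$N_n(d_t)\le C_K\bar\gamma^ts+C\sum_{j\le t}\bar\gamma^{t-j}(\Delta_j+\xi_j).\tag{5}$$
The right side is at most $C_K\Gamma_ts$, after enlarging $C_K$. At stage $t$, consider the candidate correction $d'=e_t+u_t+\tilde\Psi_t^\top b$, where
$$\hat E_t[\Psi_t\tilde\Psi_t^\top]\,b=c_t-\hat E_t[(\hat w_t+e_t+u_t)\Psi_t].$$
The population matrix is $\begin{pmatrix}1&0\\E_t\Phi_t&\Lambda_t\end{pmatrix}$, so the empirical matrix has a bounded inverse. The candidate meets the equality constraint by construction.

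For $t\le2$, we have $|b|+N_n(d')\le C(\Delta_t+\xi_t+\|u_t\|_{n,2})\le C_Ks$, using (4) at $t=1$.

For $t\ge3$, feasibility at stage $t-1$ gives $\bar d=-\hat E_t\hat w_{t-1}$. So $|\bar d|\le\min(\ell,\Delta_{t-1}+\xi_t)$. With $x=E_{\mathsf P}[v^\circ\Phi_t]$,
$$b=-(0,\Lambda_t^{-1}x)+O\big(n^{-1/3}|x|+\Delta_{t-1}+\Delta_t+\xi_t\big).$$
Hence $\|\tilde\Psi_t^\top b\|_{n,2}\le(1+Cn^{-1/3})|x|/\sqrt\lambda+C(\Delta_{t-1}+\Delta_t+\xi_t)$. As $\gamma'<\bar\gamma$, Lemma 4.3 gives, for large $n$,
$$N_n(d')\le\bar\gamma N_n(d_{t-1})+C(\Delta_{t-1}+\Delta_t+\xi_t).\tag{6}$$

It remains to check the other two constraints. In all cases $|b|\le C_K\Gamma_ts\le\kappa_t$. So the candidate's imbalance is at most $\chi_t$, plus $C_K\eta/\ell$ from (4) when $t=1$. This is at most $\Gamma_t\eta$. Next, $\|d'\|_\infty$ exceeds $\kappa_{t-1}$ by at most $C\ell+C_K\Gamma_ts\le\ell^2\Gamma_t$. Here $\kappa_{t-1}$ is replaced by $0$ at $t=0$ and by $B\kappa_0$ at $t=1$. In each case $\|d'\|_\infty\le\kappa_t$.

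The candidate is therefore feasible, and $N_n(d_t)\le N_n(d')$. Iterating (6) gives (5). Young's inequality if $\bar\gamma<1$, or a geometric sum if $\bar\gamma>1$, now yields
$$\Big(\sum_{t\le L}\|d_t\|_{n,2}^2\Big)^{1/2}=O_p(\Gamma_Ms).\tag{7}$$
If $L<M$, then $\bar\gamma<1$, $L=\ell$, and $\Delta_j=0$ for $j>\ell/2+1$. In that case (5) gives $\|W_L\|_{n,2}=O_p(\ell^4n^{-1/2})$.

**Error decomposition.** The equality constraints give
$$\hat\tau-\tau=\sum_{t\le L}\hat E_t[W_t\delta_t]+\sum_{t\le L}\big\{\hat E_{t-1}[W_{t-1}\nu_t]-\hat E_t[W_t\nu_t]\big\}+\hat E_L[W_L\nu_{L+1}].$$
Constants in $\nu_t$ drop out. The last term is zero if $L=M$, and is $O_p(\ell^4n^{-1/2}\varepsilon_g)$ otherwise.

In the middle sum, write $\nu_t=f_t+z_t+\text{constant}$, with $f_t\in\mathcal F_t$ and $\|z\|\le\varepsilon_{\mathcal F}+\eta$. There are three contributions.

- The $f_t$ contribute at most $(\ell+1)\Gamma_M\eta$, by the balance constraints.
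- The products of the $z_t$ with the corrections contribute $O_p(\Gamma_Ms\|z\|)$, by (7) and Cauchy–Schwarz.
- The pilot term at stage $t$ has mean $E_t[e_tz_t]$ and standard deviation at most $C\ell n^{-1/2}\|z_t\|_2$. These terms sum to $O_p(s\|z\|)$.

Also $s\varepsilon_{\mathcal F}\le\Delta(\hat w)\varepsilon_{\mathcal F}+C\ell^5n^{-1/2}\varepsilon_g$, because $0\in\mathcal F_t$.

The first sum is a martingale with predictable variation at most $Cn^{-1}\sum_t\|W_t\|_{n,2}^2$. By (7) and Lenglart's inequality it is $O_p(\Gamma_Mn^{-1/2})$. This proves (a).

**Normality.** In (b) we have $\Delta(\hat w)\le C\|\hat w-w\|$. So the remainders are $o_p(n^{-1/2})$, and (7) gives $\sum_{t\le L}\|W_t-w_t\|_{n,2}^2=o_p(1)$. Moreover, $\sum_{t>L}\|w_t\|_2^2\le\|\hat w-w\|^2\to0$. The same martingale bound gives (2), and Lindeberg's theorem applies to each sample.

Truncating $|w_t|$ at a level $K$ and using uniform integrability,
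$$\sum_{t\le L}E_t[w_t^2(\hat\delta_t-\delta_t)^2]\le K^2(\ell+1)\varepsilon_g^2+C\sum_tE_t[w_t^21\{|w_t|>K\}]\to0$$
as $n\to\infty$ and then $K\to\infty$. By the triangle inequality we may thus replace $W_t\hat\delta_t$ by $w_t\delta_t$ in $\hat\sigma$. The weak law for uniformly integrable arrays gives $\hat\sigma/\sigma(w)\to_p1$. ∎

### B.2. Proof of Theorem 5.3 and Corollary 5.4

For (c), take $\hat g=\hat\beta=\hat w=0$, $\mathcal F_t=(-\mathcal G_t)\cup\{0\}$ and $\eta=\ell^5n^{-1/2}$. Dudley's bound gives $\mathcal R\le Cn^{-1/2}$, so Theorem 5.1(a) applies when $M\le\ell$. When $M>\ell$, the estimate $0$ meets the claimed bound.

From now on, $\gamma<1$ or $M$ is bounded. In the latter case constants may depend on that bound. Take $\eta=n^{-1/2}\ell^{-2}$. Use one half of the auxiliary sample for the indices and classes, and the other half for the pilot weights.

**Stable estimation of the indices.** Put $L'=\min(M,2\ell)$ and $\mathcal G_{M+1}=\{0\}$. Let $\mathcal Z_t$ consist of the functions $D$ and $1\{|\Phi_t|\le h\}D^{q-1}$, where
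$$D=(g-g')(U_t)+b^\top\Psi_t,\qquad g,g'\in\mathcal G_t,\quad|b|\le4B.$$
Choose $\hat g_t\in\mathcal G_t$ and $|\hat\beta_t|\le B$ so that the auxiliary mean of $z\hat\delta_t$ is at most $n^{-1/3}$ in absolute value, for all $t\le L'$ and $z\in\mathcal Z_t$. If no such choice exists, choose arbitrarily.

The classes involved are Lipschitz images of classes with bounded uniform entropy integrals. So sample and population means differ uniformly by $O_p(\ell^{3/2}n^{-1/2})$. With probability tending to one, the truth is therefore feasible, and
$$|E_t[z(\hat\delta_t-\delta_t)]|\le\xi:=2n^{-1/3}\qquad(t\le L',\ z\in\mathcal Z_t).\tag{8}$$

Let $k=E_t[\nu_{t+1}\mid X_t]$, and first take $t\ge2$. By duality and Lemma 4.3(a),
$$[k]_q=\sup\{E_t[v\nu_{t+1}]:v=v(X_t)\text{ bounded},\ E_tv=0,\ \|v\|_p\le1\}\le\rho^{1/p}[\nu_{t+1}]_q.$$
Let $k_0$ be the constant attaining $[k]_q$, and put $D=\nu_t+(\hat\beta_t-\beta_t)^\top\Psi_t-k_0$. Then (8) says $|E_t[z(D-k+k_0)]|\le\xi$. Take the two test functions built from this $D$. Hölder's inequality gives
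$$\|D\|_2\le[k]_q+\xi^{1/2},\qquad\|1\{|\Phi_t|\le h\}D\|_q\le[k]_q+\xi^{1/q}.$$
Average overlap gives $\sqrt\lambda\,|\hat\theta_t-\theta_t|\le\|D\|_2$. Assumption 3.3 gives
$$\pi^{1/q}[\nu_t]_q\le\|1\{|\Phi_t|\le h\}D\|_q+h|\hat\theta_t-\theta_t|.$$
Combining these with (1), we obtain $[\nu_t]_q\le\gamma'[\nu_{t+1}]_q+C\xi^{1/q}$.

For any $t\ge0$, use instead $k_0=E_tk$ and the test $z=D$. This gives $[\nu_t]_2+\|\hat\delta_t-\delta_t\|_2\le C([\nu_{t+1}]_2+\xi^{1/2})$. Hence, for $t\le L'$,
$$[\nu_t]_2+\|\hat\delta_t-\delta_t\|_2\le C\big(\xi^{1/q}+\gamma'^{\,L'-t}[\nu_{L'+1}]_q\big).\tag{9}$$
The last term vanishes if $L'=M$. Otherwise it is $O(\gamma'^{\,\ell})$ for $t\le L+1$. Thus $\varepsilon_g=O_p(n^{-1/(3q)})$.

**The balancing classes.** Let $\mathcal F_t$ consist of those $f\in\hat g_t-\mathcal G_t$ whose auxiliary variance is at most $n^{-1/(2q)}$, each centered at its auxiliary mean. With probability tending to one, every $\nu_t$ qualifies, so $\varepsilon_{\mathcal F}=0$. Likewise, every member has $L_2$ norm at most $x=Cn^{-1/(4q)}$, in both populations when $t=1$.

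For a uniformly bounded class with $L_2$ radius $x$ and uniform entropy exponent $\alpha<2$, Theorem 2.1 of van der Vaart and Wellner (2011) bounds the Rademacher complexity by $C(n^{-1/2}x^{1-\alpha/2}+n^{-1}x^{-\alpha})$. Hence $\ell^4\mathcal R=o_p(\eta)$. Theorem 5.1(a) with $\hat w=0$ proves (a).

**A limit problem.** For (b), pass to a subsequence along which $a_0,a_1$ converge and $M_n$ is constant or tends to infinity. In the second case, the true parameters at a longer horizon satisfy (8) for a shorter horizon $M$, with $\xi=0$ and $L'=M$. By (9), each $\delta_t$ converges boundedly in $L_2$, and so does $\sigma_t$.

The flow constraints at a given stage do not depend on the horizon. We may therefore work in the space $\mathcal H$ of the limiting horizon, extending finite sequences by zero. Write $\sigma_n(\cdot)$ for the norm $\sigma(\cdot)$ at index $n$, and $\sigma_\infty(\cdot)$ for its limit. Let $w^\infty$ be the unique flow minimizing $\sigma_\infty$.

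The bounded multipliers $\sqrt{a_t}\sigma_t$ converge strongly as operators on $\mathcal H$. So if $w^n\to w$ weakly, then $\liminf\sigma_n(w^n)\ge\sigma_\infty(w)$. If also $\sigma_n(w^n)\to\sigma_\infty(w)$, then $w^n\to w$ in norm, by Assumption 3.4.

Truncations of $w^\infty$ are flows at finite horizons, and weak limits of finite-horizon minimizers are flows at the limiting horizon. Hence $\sigma_{*,M_n}\to\sigma_\infty(w^\infty)$. By Theorem 4.4, there is a constant $A$, depending only on the model constants, with
$$\sigma_\infty(w^\infty)\le\sigma_\infty(w)+(A-1)\Delta(w)\quad\text{for all }w.$$
So $w^\infty$ is the unique minimizer of $F=\sigma_\infty+A\Delta$ over $\mathcal H$.

**Universally consistent pilot weights.** Take rational simple functions over countable algebras that generate the Borel sets. They provide a list $w^{(j)}$ that is dense in $\mathcal H$ under every law. They also provide a list $(f,b)^{(j)}$ that is dense for the norm $\|(f,b)\|^2=\sum_t(\|f_t(U_t)\|_2^2+|b_t|^2)$. By repeating entries, arrange that the $j$th entries are bounded by $j$ and vanish after stage $j/2$. Truncate them at stage $M$, and define
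$$F_n(w)=\sigma_n(w)+A\max_{j\le\ell}\frac{\big|\sum_t\{E_t[e_tf_t^{(j)}]+m_t^\top b_t^{(j)}\}\big|}{\max\{1,\|(f,b)^{(j)}\|\}},$$
where $e_t,m_t$ are the defects of $w$.

By Definition 4.1, $F_n(w^{(j)})$ is built from means of known functions and of $(w_t^{(j)}\delta_t)^2$. Estimate it by auxiliary means, with $\hat\delta_t$ in place of $\delta_t$. Let $\hat w$ minimize the estimate over $w^{(1)},\dots,w^{(\ell)}$. The number of means and the bounds on the functions are powers of $\ell$, while $\varepsilon_g$ is polynomially small in $n$. So $\hat w$ minimizes $F_n$ over this list up to $o_p(1)$.

Let $w^n$ be any sequence of $o(1)$-minimizers. For each fixed $j$, $\limsup F_n(w^{(j)})\le F(w^{(j)})$. Density and continuity of $F$ then give $\limsup F_n(w^n)\le F(w^\infty)$. In particular, $w^n$ is bounded.

Let $w$ be a weak limit along a subsequence. Each fixed test in the maximum is weakly continuous, and the supremum over all tests is $\Delta$. So $F(w)\le\liminf F_n(w^n)$, which forces $w=w^\infty$ and $\sigma_n(w^n)\to\sigma_\infty(w^\infty)$. We conclude that $\|\hat w-w^\infty\|\to_p0$.

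Apply Theorem 5.1(b) to the truncations of $w^\infty$. The product condition holds because $\varepsilon_{\mathcal F}=0$ with probability tending to one. Uniform integrability holds because $w^\infty$ is fixed and $\sum_{1\le t\le M_n}w_t^\infty\delta_t$ converges in $L_2$. This proves (b).

For Corollary 5.4, note that the least-norm flow is linear in $c$. So (2), applied to each coordinate, gives the linear term for $c=E_0Q$. Estimating $E_0Q$ adds $\theta_0^\top(\hat E_0-E_0)Q$, which is uncorrelated with that term because $E_0[\delta_0\mid X_0]=0$. Lindeberg's theorem finishes the proof. ∎

## C. Proofs of Theorems in Section 6

### C.1. Proof of Theorem 6.1

In (3), $\Lambda_t=\lambda$, and the transition laws are within total variation distance $\rho$. We have $|T_t|=h$ whenever $\zeta_t=S_{t-1}$, which has conditional probability $1/2$. The two laws of $S_1$ coincide.

For $\varepsilon\in[0,1/4]$, take $y_t=\frac141\{t=1\}+\varepsilon\gamma^{t-1}/V_M$, and put $G_t=\sum_{j=t}^M\gamma^{j-t}y_j$. Then $0\le G_t\le G_1=1/4+\varepsilon$. Since $G_t=y_t+\gamma G_{t+1}$, Assumption 3.1 holds with zero intercepts, $g_0=0$, and
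$$g_1(s)=G_1s,\quad\theta_0=\frac{\rho G_1}{2\sqrt\lambda},\qquad g_t(s)=\gamma G_ts,\quad\theta_t=\frac{\rho G_t}{\sqrt\lambda}\quad(t\ge2).$$
Moreover, $\sigma_0^2\ge3/64$ and $\sigma_t^2\ge3/4$ for $t\ge1$.

Compare $\varepsilon=0$ with $\varepsilon=\frac14\min\{1,\sqrt{V_M/n}\}$. Only the outcome laws differ. Bounding each conditional Kullback–Leibler divergence by its $\chi^2$ divergence, the total divergence is at most
$$2n\sum_{t=1}^M(\varepsilon\gamma^{t-1}/V_M)^2=2n\varepsilon^2/V_M\le1/8.$$
By Pinsker's inequality, the total variation distance is at most $1/4$. The targets differ by $\rho\varepsilon/(2\sqrt\lambda)$. Under one of the two laws, any estimator therefore errs by at least half this amount with probability at least $3/8$. ∎

### C.2. Proof of Theorem 6.2

The assumptions hold with $h=0$, $\pi=1/25$, $g_1(s)=s/4$, and $g_t=0$, $\beta_t=0$, $\sigma_t=1$ for $t\ge2$. Theorem 4.4 bounds $\sigma_{*,M}$. For $t\ge2$, direct calculation gives
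$$E[T_t\mid\text{past}]=-\tfrac{24}5S_{t-1},\qquad\Lambda_t=\tfrac{48}{25},\qquad E[\tilde\Phi_tS_t]=\tfrac{12}{25}.$$
Also, $S_t$ has mean zero given everything before $T_t$.

Write the flow $w^{\rm DML}$ as $w_1=S_1/4$ and $w_t=w_{t-1}+b_t\tilde\Phi_t$. Then $b_{t+1}=\frac52E[w_tS_t]$. Hence $b_2=5/8$ and $b_{t+1}=\frac65b_t$ for $t\ge2$. The increments of $w_t$ are orthogonal, so
$$\sigma^2(w^{\rm DML})\ge E[w_M^2]\ge\Lambda_Mb_M^2=\tfrac34(36/25)^{M-2}.\qquad∎$$
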